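\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\internal}{\mathcal{I}}
\newcommand{\fair}{\mathcal{F}}
\newcommand{\alloc}{\mathcal{A}}

\title{\bfseries A Short Auction Proof for Multilevel Fair Allocation\\ with Matroid-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lucet, Benabbou, Beynier and Maudet study the allocation of goods down a tree of agents, where leaves have matroid-rank utilities and each internal node adds up the utilities of its children. They show that their top-down algorithm is utilitarian optimal and fair at every internal node, when each node uses Lorenz dominance, weighted leximin, weighted Nash welfare or weighted $p$-means welfare with $p\le 1$. It runs in polynomial time, provided that leaf utilities can be evaluated, and the marginal gains of the criteria compared, in polynomial time. Their proof relies on the matroid union theorem, on a matroid partition or intersection algorithm, and on the analysis of General Yankee Swap. We prove the same result directly from the definition of a matroid rank function. All three tools are replaced by one ascending auction, analysed with the pigeonhole principle and two invariants.
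\end{abstract}

\section{Introduction}

In a hierarchical organization, goods pass through several hands before they are used. A library network, for instance, divides new books among districts, which divide them among branches. Each of these divisions should be fair and efficient. However, what a bundle is worth to a district depends on a division that has not yet been made.

Lucet, Benabbou, Beynier and Maudet~\cite{LBBM} solve this problem when the leaves of the hierarchy have matroid-rank utilities and internal nodes are utilitarian. In their Sequential Multilevel Algorithm (\textbf{SMA}), a node values the bundle of a child by the largest welfare that the leaves below that child could draw from it. Their main result, Theorems~1 and~2 of~\cite{LBBM}, is that for four standard fairness criteria \textbf{SMA} has a polynomial-time implementation, and that its output is efficient and fair at every node for the true utilities. In this paper, we give an elementary proof of this result.

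\subsection{Related work}

The difficult part of the result is that each node has a division that is both efficient and fair, and can find it quickly. The proof in~\cite{LBBM} has three layers. The matroid union theorem~\cite{NW} shows that the estimated utilities are matroid rank functions. A matroid partition or intersection algorithm evaluates them. A monolevel algorithm~\cite{BEF,VZ} is then run on top of this oracle. For the weighted criteria this algorithm is General Yankee Swap~\cite{VZ}, whose analysis needs two lemmas on paths in exchange graphs, followed by separate extremal arguments for fairness and efficiency. The compatibility of fairness and efficiency at a single level goes back to~\cite{BCIZ,BEF}. It can also be approached through optimization over polymatroids~\cite{Fujishige,FG,FMurota}, but that route still requires a proof that the feasible utility vectors form a polymatroid, and an algorithm to test feasibility.

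Our method comes from another line of work. Letting bidders take items from one another at rising prices is the idea of Kelso and Crawford~\cite{KC} and of Demange, Gale and Sotomayor~\cite{DGS}. Auctions for matroid intersection were introduced in~\cite{FZ,SI} and developed recently by Blikstad and Tu~\cite{BT} and by Huang and Kobayashi~\cite{HK}. The last two papers and the push-relabel algorithm of Frank and Mikl\'os for matroid partition~\cite{FMiklos} are the closest to ours. In particular, reading a dual certificate at an empty or nearly empty level is a known device~\cite{FMiklos,BT}. Solving a monotone family of problems in one run is reminiscent of parametric maximum flow~\cite{GGT}. Finally, our treatment of the fairness criteria uses the summation by thresholds behind the greedy algorithm~\cite{Edmonds}, and a classical description of majorization~\cite{HLP}.

\subsection{Contributions}

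We let the leaves bid directly, and we impose on each child of the dividing node a quota that decreases as the price rises. Each quota vector stays in force for more price levels than there are items, so one of its levels is empty at the end. We show that a single run therefore maximizes welfare truncated at each of the quota vectors (Proposition~\ref{prop:auction}). Efficiency and all four criteria follow from this one property (Lemma~\ref{lem:quotas}).

This use of quotas and its short analysis are our contribution. The proof invokes no outside theorem and has no exchange graph or augmenting path. It never evaluates an estimated utility, and it does not need estimated utilities to be submodular. The final passage to the true utilities (Theorem~\ref{thm:correct}) is the argument of~\cite{LBBM} in condensed form. We claim no improvement in running time, and we do not revisit the heuristic algorithm or the chores extension of~\cite{LBBM}.

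\section{Model}\label{sec:model}

We use the model of~\cite{LBBM}, with a set $\items$ of $m\ge 1$ goods.

\medskip
\noindent\textbf{Hierarchical structure.}
The agents $1,\dots,n$ are the nodes of a tree with root $1$. We write $\internal$ for the set of internal nodes, $\children(i)$ for the children of $i$, and $\leaves(i)$ for the leaves of the subtree rooted at $i$. Thus $\leaves(x)=\{x\}$ for a leaf $x$. Each node $j$ has a weight $w_j>0$.

\medskip
\noindent\textbf{Allocations.}
A \emph{local allocation} of $S\subseteq\items$ to a set $N$ of nodes gives them pairwise disjoint subsets of $S$, possibly leaving some items out. These allocations form the set $\alloc^S_N$. A \emph{multilevel allocation} $\pi$ gives a bundle to every node, so that $\pi(1)=\items$ and $\pi|_{\children(i)}\in\alloc^{\pi(i)}_{\children(i)}$ for all $i\in\internal$.

\medskip
\noindent\textbf{Utility model.}
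Each leaf $x$ has a \emph{matroid rank function} $u_x$. This means that $u_x(\emptyset)=0$, that the marginal gain $\Delta_x(T,g)=u_x(T\cup\{g\})-u_x(T)$ is always $0$ or $1$, and that it does not increase when $T$ grows (submodularity). The utility of a node $i$ is
\[
v_i(\pi)=\sum_{x\in\leaves(i)}u_x(\pi(x)).
\]

\noindent\textbf{Efficiency and fairness criteria.}
Each $i\in\internal$ has a criterion $\Psi_i$, given by a transitive relation $\succeq_i$ on $\{0,\dots,m\}^{\children(i)}$. The criterion is \emph{monotone} if $z\ge z'$ coordinatewise implies $z\succeq_i z'$. The family $\fair$ consists of the following monotone criteria.
\begin{itemize}
\item \emph{Lorenz dominance:} $z\succeq_i z'$ if, for every $s$, the sum of the $s$ smallest entries of $z$ is at least the corresponding sum for $z'$.
\item \emph{Weighted leximin:} sort the ratios $z_j/w_j$ increasingly, and prefer the lexicographically larger list.
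\item \emph{Weighted Nash welfare:} prefer fewer zero entries, then a larger $\prod_{j:z_j>0}z_j^{w_j}$.
\item \emph{Weighted $p$-means welfare}, for $p\le1$: prefer fewer zero entries, then a larger $(\sum_{j:z_j>0}w_jz_j^p)^{1/p}$. The case $p=0$ is read as Nash welfare.
\end{itemize}
One may instead let the product and the sum range over all children, as written in~\cite{LBBM}, so that a zero entry gives the value $0$ when $p\le 0$. This only turns some strict comparisons into ties, and both theorems below hold under either reading.

\begin{definition}[multilevel optimality w.r.t.\ $v$]
Consider the conditions
\[
\sum_{j\in\children(i)}v_j(\pi)\ge\sum_{j\in\children(i)}v_j(\pi'),
\qquad
(v_j(\pi))_{j\in\children(i)}\succeq_i(v_j(\pi'))_{j\in\children(i)}.
\]
A multilevel allocation $\pi$ is \emph{multilevel utilitarian optimal} if the first holds for every $i\in\internal$ and every multilevel allocation $\pi'$ with $\pi'(i)=\pi(i)$. It is \emph{multilevel $\Psi$-maximizing} if the second holds for all such $i$ and $\pi'$.
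\end{definition}

\noindent\textbf{Computation.}
As in~\cite{LBBM}, each $u_x$ can be evaluated in polynomial time. For the weighted criterion in use, we also assume that the weights and the numbers $k/w_j$, $w_j\log(1+1/k)$ or $w_j((k+1)^p-k^p)$, with $1\le k\le m$, can be compared in polynomial time. The gain functions of~\cite{LBBM,VZ} require the same comparisons.

\section{Sequential Multilevel Algorithm}

\noindent\textbf{Estimated utility.}
Following~\cite{LBBM}, for a node $j$ and a bundle $S$ put
\[
\hat v_j(S)=\max_{B\in\alloc^S_{\leaves(j)}}\ \sum_{x\in\leaves(j)}u_x(B(x)).
\]
For a leaf, this is just $u_j(S)$. Given $i\in\internal$, we attach a vector in $\{0,\dots,m\}^{\children(i)}$ to each allocation $A\in\alloc^S_{\children(i)}$ to its children, and to each allocation $B\in\alloc^S_{\leaves(i)}$ to its leaves:
\[
\hat v(A)=\bigl(\hat v_j(A(j))\bigr)_{j\in\children(i)},
\qquad
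z(B)=\Bigl(\sum_{x\in\leaves(j)}u_x(B(x))\Bigr)_{j\in\children(i)}.
\]
Two facts are immediate from the definition of $\hat v_j$.
\begin{description}
\item[(Split)] For every $A$ there is a $B$ with $z(B)=\hat v(A)$: divide each $A(j)$ optimally among $\leaves(j)$.
\item[(Merge)] For every $B$, the allocation $A_B(j)=\bigcup_{x\in\leaves(j)}B(x)$ satisfies $\hat v(A_B)\ge z(B)$.
\end{description}

\noindent\textbf{Algorithm.}
\textbf{SMA}~\cite{LBBM} sets $\pi(1)=\items$ and visits the internal nodes from the top down. At node $i$, with $S=\pi(i)$, it chooses an $A^i\in\alloc^S_{\children(i)}$ such that
\begin{equation}\label{eq:step}
\sum_{j\in\children(i)}\hat v_j(A^i(j))\ge\sum_{j\in\children(i)}\hat v_j(A(j))
\quad\text{and}\quad
\hat v(A^i)\succeq_i\hat v(A)
\qquad\text{for all }A\in\alloc^S_{\children(i)},
\end{equation}
and sets $\pi(j)=A^i(j)$ for each child $j$. We first show that such an $A^i$ exists and can be computed.

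\medskip
\noindent\textbf{Auction.}
Fix $i\in\internal$ and $S\subseteq\items$. A \emph{quota vector} is a vector $q\in\mathbb Z_{\ge0}^{\children(i)}$. Its \emph{truncated welfare} is
\[
W_q(z)=\sum_{j\in\children(i)}\min(z_j,q_j).
\]
Given a chain $q^1\ge\dots\ge q^K$ of quota vectors, we keep each in force for $m+1$ consecutive integer prices:
\[
Q(t)=\begin{cases}
q^\ell&\text{if }(\ell-1)(m+1)\le t<\ell(m+1),\quad 1\le\ell\le K,\\
0&\text{if }t\ge K(m+1).
\end{cases}
\]
The auction maintains an allocation $B\in\alloc^S_{\leaves(i)}$ and a price $c(g)$ for each $g\in S$. For $j\in\children(i)$, $x\in\leaves(j)$ and $g\in S$, we call $(x,g)$ a \emph{bid} if
\[
\Delta_x(B(x),g)=1\qquad\text{and}\qquad z_j(B)<Q_j(c(g)).
\]
In words, $x$ can use $g$, and $j$ is below its quota at the price of $g$.

\begin{algorithm}[h]
\caption{Auction}\label{alg:auction}
\begin{algorithmic}[1]
\State Set $B(x)=\emptyset$ for all $x\in\leaves(i)$, and $c(g)=0$ for all $g\in S$.
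\While{there is a bid}
\State Choose a bid $(x,g)$ with the least $c(g)$.
\State Move $g$ to $B(x)$, taking it from its holder if it has one, and increase $c(g)$ by $1$.
\EndWhile
\State \Return $B$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $S=\items=\{a,b\}$, and let the children of the root be two leaves with $u_2(T)=|T|$ and $u_3(T)=|T\cap\{a\}|$. For the chain $(2,2)\ge(1,1)$, the quota is $2$ at prices $0,1,2$ and $1$ at prices $3,4,5$. Suppose that leaf $2$ first takes $a$ and then $b$. Item $a$ then goes to leaves $3$, $2$ and $3$, at prices $1$, $2$ and $3$. Its price is now $4$, at which leaf $2$ has already met its quota. The auction stops with $B(2)=\{b\}$ and $B(3)=\{a\}$.
\end{example}

\begin{proposition}\label{prop:auction}
Algorithm~\ref{alg:auction} stops after at most $Km(m+1)$ moves. Its output $B^*$ satisfies $W_q(z(B^*))\ge W_q(z(B'))$ for every $q$ in the chain and every $B'\in\alloc^S_{\leaves(i)}$.
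\end{proposition}

\begin{proof}
Each move raises a price, and there is no bid at price $K(m+1)$. This bounds the number of moves.

Fix $q$ in the chain. At least $m+1$ prices $t$ have $Q(t)=q$, so we can choose one that is not the final price of any item. Partition $S$ into the set $X$ of items with final price below $t$ and the set $Y$ of items with final price above $t$. Put $r_j=\sum_{x\in\leaves(j)}u_x(X)$. We show that
\begin{equation}\label{eq:sandwich}
W_q(z(B'))\ \le\ \sum_{j\in\children(i)}\min(r_j,q_j)+|Y|\ \le\ W_q(z(B^*)).
\end{equation}
Since marginal gains are $0$ or $1$, we have $u_x(B'(x))\le u_x(X)+|B'(x)\cap Y|$. Hence
\[
\min(z_j(B'),q_j)\le\min(r_j,q_j)+\sum_{x\in\leaves(j)}|B'(x)\cap Y|,
\]
and summing over $j$ gives the first inequality.

For the second, we replay the run with $X$ and $Y$ fixed. Each item of $Y$ moves at least once. Call its last move \emph{decisive}; its price just before that move is at least $t$. At any moment, let $Y_x\subseteq B(x)$ be the set of items that $x$ has received in decisive moves so far, and let $h_j=\sum_{x\in\leaves(j)}|Y_x|$. We claim that, throughout the run and for all $x$ and $j$,
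\[
\text{(a)}\quad u_x(X\cup Y_x)=u_x(X)+|Y_x|,
\qquad\qquad
\text{(b)}\quad \min(r_j,q_j)+h_j\le q_j.
\]

We use the following observation twice. Suppose that at some moment (a) holds, no bid involves an item of $X$, and $z_j(B)<q_j$. Every $g\in X$ has $c(g)<t$, so $z_j(B)<q_j\le Q_j(c(g))$. As there is no bid for $g$, we must have $\Delta_x(B(x),g)=0$ for all $x\in\leaves(j)$. By submodularity,
\begin{equation}\label{eq:span}
u_x(B(x)\cup X)=u_x(B(x))\qquad\text{for all }x\in\leaves(j).
\end{equation}
Since $B(x)\cup X\supseteq X\cup Y_x$, summing over $x\in\leaves(j)$ and using (a) gives
\begin{equation}\label{eq:count}
z_j(B)\ge r_j+h_j.
\end{equation}

Now (a) and (b) hold initially, and only decisive moves affect them. Consider the moment just before a decisive move $(x,g)$, with $x\in\leaves(j)$. This is a cheapest bid and $c(g)\ge t$, so no bid involves $X$. Also $z_j(B)<Q_j(c(g))\le q_j$. The observation therefore applies. By~\eqref{eq:count} we have $r_j+h_j+1\le q_j$, so the move preserves (b). By~\eqref{eq:span},
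\[
u_x(B(x)\cup X\cup\{g\})\ \ge\ u_x(B(x)\cup\{g\})\ >\ u_x(B(x))\ =\ u_x(B(x)\cup X).
\]
Thus $g$ has marginal gain $1$ on $B(x)\cup X$, and hence on its subset $X\cup Y_x$. So the move preserves (a), and the claim is proved.

At the end there is no bid at all. For each child $j$ we obtain
\[
\min(z_j(B^*),q_j)\ge\min(r_j,q_j)+h_j,
\]
by~\eqref{eq:count} if $z_j(B^*)<q_j$, and by (b) otherwise. Since now $\sum_jh_j=|Y|$, summing over $j$ completes the proof of~\eqref{eq:sandwich}.
\end{proof}

Note that for a single large quota vector, \eqref{eq:sandwich} gives the rank formula for matroid union, $\hat v_i(S)=\min_{X\subseteq S}\bigl(\sum_{x\in\leaves(i)}u_x(X)+|S\setminus X|\bigr)$, as a by-product. We do not need it. It remains to choose the chain, which no longer involves items or matroids.

\begin{lemma}\label{lem:quotas}
If $\Psi_i\in\fair$, one can compute in polynomial time a chain of at most $m|\children(i)|$ quota vectors with the following property. Whenever $z,z'\in\{0,\dots,m\}^{\children(i)}$ satisfy $W_q(z)\ge W_q(z')$ for all $q$ in the chain, we have $\sum_jz_j\ge\sum_jz'_j$ and $z\succeq_i z'$.
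\end{lemma}

\begin{proof}
Each chain below starts with $(m,\dots,m)$, which gives the inequality between the sums. Let $d=|\children(i)|$.

For Lorenz dominance, take the vectors $(k,\dots,k)$ for $k=m,\dots,1$. The sum of the $s$ smallest entries of $z$ is
\[
\max_{0\le k\le m}\bigl(W_{(k,\dots,k)}(z)-(d-s)k\bigr).
\]
To see this, bound $\min(z_j,k)$ by $z_j$ for the $s$ smallest entries and by $k$ for the others; equality holds when $k$ is the $s$-th smallest entry. Hence $z\succeq_i z'$.

For the other criteria, put $F(z)=\sum_jf_j(z_j)$, where $M$ is a large number and $f_j$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Criterion & $f_j(0)$ & $f_j(k)$ for $k\ge1$\\
\midrule
Weighted Nash & $-M$ & $w_j\log k$\\
Weighted $p$-means, $p\ne0$ & $-M$ & $w_jk^p/p$\\
Weighted leximin & $-1$ & $-M^{-k/w_j}$\\
\bottomrule
\end{tabular}
\end{center}
For large $M$, a strictly fairer vector has a strictly larger $F$. In the first two rows, the terms $-M$ count the zeros, and the other terms break ties as required. In the last row, suppose that two sorted lists of ratios first differ at entries $\alpha>\beta$. The difference of their $F$-values is then at least $M^{-\beta}-dM^{-\alpha}$, which is positive for large $M$. There are finitely many vectors, so one $M$ serves for all pairs. As these three criteria compare any two vectors, $F(z)\ge F(z')$ implies $z\succeq_i z'$.

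For large $M$, the increments $\delta_j(k)=f_j(k)-f_j(k-1)$, $1\le k\le m$, are positive and non-increasing in $k$. Let $\lambda_1<\dots<\lambda_K$ be their distinct values over all $j$ and $k$, so that $K\le md$. Put $\lambda_0=0$ and
\[
q^\ell_j=|\{k:\delta_j(k)\ge\lambda_\ell\}|.
\]
These vectors form a chain starting with $(m,\dots,m)$. Moreover, $\min(z_j,q^\ell_j)$ counts the indices $k\le z_j$ with $\delta_j(k)\ge\lambda_\ell$. Therefore
\[
F(z)-F(0)=\sum_j\sum_{k=1}^{z_j}\delta_j(k)=\sum_{\ell=1}^K(\lambda_\ell-\lambda_{\ell-1})\,W_{q^\ell}(z),
\]
and the hypothesis gives $F(z)\ge F(z')$.

The chain depends only on the order of the increments, which we can find without computing $M$. In the first two rows, the increments $\delta_j(1)=M+f_j(1)$ are the largest and are ordered by $f_j(1)$, and the others do not involve $M$. In the last row, $\delta_j(k)=M^{-(k-1)/w_j}(1-M^{-1/w_j})$. For large $M$, this decreases as the pair $((k-1)/w_j,\,w_j)$ increases lexicographically.
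\end{proof}

We can now prove the two halves of the main result of~\cite{LBBM}, in the model of Section~\ref{sec:model}.

\begin{theorem}[{\cite[Theorem~1]{LBBM}}]\label{thm:time}
If $\Psi_i\in\fair$ for all $i\in\internal$, then an allocation satisfying~\eqref{eq:step} exists at every step of \textbf{SMA}, and \textbf{SMA} has an implementation whose running time is polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
At node $i$, run the auction on $S=\pi(i)$ with the chain of Lemma~\ref{lem:quotas}, and take $A^i=A_{B^*}$. Given any $A\in\alloc^S_{\children(i)}$, use (Split) to find $B'$ with $z(B')=\hat v(A)$. By (Merge) and Proposition~\ref{prop:auction}, every $q$ in the chain satisfies
\[
W_q(\hat v(A^i))\ge W_q(z(B^*))\ge W_q(z(B'))=W_q(\hat v(A)).
\]
Lemma~\ref{lem:quotas} now gives~\eqref{eq:step}. Since $\sum_{i\in\internal}|\children(i)|=n-1$, all the auctions together make $O(nm^3)$ moves. Each search for a cheapest bid examines at most $nm$ pairs.
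\end{proof}

The second half applies to every run of \textbf{SMA}, however the allocations $A^i$ are found.

\begin{theorem}[{\cite[Theorem~2]{LBBM}}]\label{thm:correct}
Suppose that every $\Psi_i$ is monotone, as is the case for $\fair$. Let $\pi^*$ be the output of any run of \textbf{SMA} that satisfies~\eqref{eq:step} at each internal node. Then $\pi^*$ is multilevel utilitarian optimal and multilevel $\Psi$-maximizing w.r.t.\ $v$.
\end{theorem}

\begin{proof}
By (Split) and (Merge), the maximum of $\sum_j\hat v_j(A(j))$ over $A\in\alloc^S_{\children(i)}$ is $\hat v_i(S)$. Hence~\eqref{eq:step} gives
\[
\hat v_i(\pi^*(i))=\sum_{j\in\children(i)}\hat v_j(\pi^*(j))\qquad\text{for all }i\in\internal.
\]
The numbers $v_i(\pi^*)$ obey the same recursion and take the same values at the leaves. So $v_i(\pi^*)=\hat v_i(\pi^*(i))$ at every node.

Now let $i\in\internal$, let $\pi'$ be a multilevel allocation with $\pi'(i)=\pi^*(i)$, and put $A=\pi'|_{\children(i)}$. By~\eqref{eq:step} and the definition of $\hat v_j$,
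\[
(v_j(\pi^*))_{j\in\children(i)}=\hat v(A^i)\ \succeq_i\ \hat v(A)\ \ge\ (v_j(\pi'))_{j\in\children(i)}.
\]
Fairness at $i$ follows by monotonicity and transitivity. The same comparison, applied to the sums of the entries, gives utilitarian optimality at $i$.
\end{proof}

\section{Future Work}

We derived the guarantees of \textbf{SMA} from a single auction on the leaves. Implemented naively, it uses $O(n^2m^4)$ evaluations of leaf utilities over the whole tree. It would be interesting to know whether the faster auctions of~\cite{BT,HK} can accommodate price-dependent quotas while keeping the analysis short. Another question is whether a node can reuse the prices found by its parent, so that the whole hierarchy is served by one run.

\end{document}
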